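# Optimal Sampling of Transition Rates for Slowly Changing Non-stationary Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Expansions for Markov models with slowly changing rates are implemented by sampling the rates at a few times. We ask which times should be used, and how much accuracy a given number of exact samples can deliver. Consider a finite state jump process with rate matrix $Q(\epsilon t)$, where $Q$ is smooth and $Q(0)$ is known and irreducible. Interpolation through $m$ further matrices gives the expected discounted reward with error $O(\epsilon^{m+1})$. We show that the same number of entries gives error $O(\epsilon^{2m+1})$ when each row is read at its own $m$ times, chosen sequentially. For a non-constant reward, no deterministic procedure has a better worst-case order. Under non-degeneracy conditions that require at least $m+2$ states, the best order is $\epsilon^{m+2}$ if the times are fixed in advance, and $\epsilon^{m+1}$ if all rows are read at the same times. Given entrywise derivative bounds with bounded row sums, the order $\epsilon^{2m+1}$ is attainable, up to a logarithmic factor, uniformly in the number of states and in $Q(0)$. We also treat discrete time, and one-parameter models satisfying a sign condition, such as finite queues with a time-varying arrival rate.

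## 1 Introduction

Daily and seasonal cycles make the transition rates of many operational models depend on time. When the rates drift slowly, one can freeze them and then correct for the drift. This leads to the uniform acceleration expansions of Khasminskii et al. (1996) and Massey and Whitt (1998). It also leads to the expansions of Zheng, Honnappa and Glynn (2018) for discounted rewards and other performance measures. Each term in these expansions is obtained from linear systems of the kind that arise for a stationary model.

The terms involve time derivatives, which Zheng et al. propose to replace by finite differences. If $\epsilon$ is the speed of the drift, their first order expansion has error of order $\epsilon^2$, up to logarithms. It is implemented with one transition matrix beyond the initial one, and their second order expansion is implemented with two. For discount rate $\alpha$, they suggest on heuristic grounds a spacing of the order of $(1-e^{-\alpha})^{-1}$. This raises a question that appears not to have been studied. *If the rates can be looked up only $m$ times, when should one look, and how accurate can the answer be?* Counting derivatives suggests an error of order $\epsilon^{m+1}$. We show that, for a smoothly varying finite chain with a known irreducible initial rate matrix, the attainable order is $\epsilon^{2m+1}$.

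An error in row $x$ at time $t$ matters in proportion to the discounted probability of being in state $x$ at that time. This weight is positive, which suggests Gaussian quadrature. There are two obstacles: the weight differs from row to row, and it depends on the unknown rates. The first readings must therefore be placed when the weight is known only crudely, and they cannot be moved afterwards. It turns out that each round of readings improves our knowledge of the weight by just enough for the remaining readings to compensate.

Section 2 develops this procedure for the expected discounted reward of a jump process. Section 3 proves that it is optimal and determines the cost of restricting it. The table gives the best worst-case errors of deterministic procedures, under the non-degeneracy conditions of that section. These conditions hold, for example, for an irreducible birth-death matrix on at least $m+2$ states, with the process started empty and a strictly increasing reward.

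| Choice of the $m$ reading times | Best error |
|---|---|
| common to all rows, chosen sequentially | $\epsilon^{m+1}$ |
| row by row, fixed in advance | $\epsilon^{m+2}$ |
| row by row, chosen sequentially | $\epsilon^{2m+1}$ |

Section 4 gives a second rule, which requires entrywise bounds on the derivatives. It loses a logarithmic factor, but its error bound does not depend on the number of states or on the initial rates. Section 5 treats models driven by one parameter, subject to a sign condition. There, $m$ values of the parameter give the optimal order $\epsilon^{2m+1}$, both for discounted reward and for $\mathbb E r(X(T))$. Section 6 covers discrete time chains whose transition matrices can be evaluated at non-integer times, and Section 7 works out an example. Throughout, $m$ is fixed and the readings are free of noise.

Our final formula is a continuous time form of the expansion of Zheng et al., carried to order $2m$. The contribution lies in the choice of times and in the matching lower bounds. The use of a well chosen time lag appears in Eick et al. (1993) and Green and Kolesar (1997). The doubling of order at Gauss points is classical for differential equations on short intervals (de Boor and Swartz, 1973; Iserles and Nørsett, 1999), and Proposition 1 adapts the standard argument. In that setting the nodes are universal, so neither obstacle arises. Bultheel et al. (2008) and van den Bos and Sanderse (2021) study quadrature with prescribed or added nodes for a known weight. Nodes shared by several weights were studied by Borges (1994), and the limiting nodes in Theorem 3 iii) are zeros of multiple Laguerre polynomials (Van Assche and Coussement, 2001). Our lower bounds use the adversary method of information-based complexity (Traub et al., 1988).

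## 2 Approximating Expected Infinite Horizon Discounted Reward

Let $S$ be a set of $d$ states. Row vectors carry the $\ell^1$ norm, column vectors the maximum norm, and matrices the maximum absolute row sum norm. We write $e_x$ for the indicator column of $x$ and $\mathbf 1$ for the column of ones. Integrals in $t$ without limits are over $[0,\infty)$. Fix an initial distribution $\mu$, a reward vector $r$, a rate matrix $\tilde Q$, an integer $m\ge1$, and constants $\alpha,K>0$.

**Assumption 1.** The Markov jump process $X$ has rate matrix $A(t)=Q(\epsilon t)$ at time $t$. Here $Q$ belongs to the class $\mathcal F$ of $C^{2m+1}$ maps from $[0,\infty)$ to the rate matrices such that
$$Q(0)=\tilde Q,\qquad \|Q^{(k)}(\theta)\|\le K\quad(1\le k\le 2m+1,\ \theta\ge0).$$

Put $w(t,x)=e^{-\alpha t}\,\mathbb P(X(t)=x)$ and regard $w(t)$ as a row vector. The quantity of interest is
$$\kappa=\mathbb E\int e^{-\alpha t}r(X(t))\,dt=\int w(t)r\,dt .$$
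For the frozen process, put $\tilde w(t)=e^{-\alpha t}\mu e^{t\tilde Q}$, $G=(\alpha I-\tilde Q)^{-1}$ and $\nu=Gr$. Note that $\|G\|=1/\alpha$.

We use two standard identities. Since $w'=w(A-\alpha I)$, integration by parts gives
$$\mu v(0)=\int w\,(\alpha v-v'-Av)\,dt \tag{1}$$
whenever $v$ is $C^1$ and $v,v'$ grow at most polynomially. If $A^\circ$ is a second family of rate matrices, with weight $w^\circ$ and transition matrices $P^\circ(s,t)$, then
$$w(t)-w^\circ(t)=\int_0^t e^{-\alpha(t-s)}w(s)\big(A(s)-A^\circ(s)\big)P^\circ(s,t)\,ds. \tag{2}$$
In particular, $\|w(t)-\tilde w(t)\|\le K\epsilon t^2e^{-\alpha t}$.

Everything except the path $Q(\cdot)$ is known. A *reading* reveals one row of $A(t)$ at one time $t$. Suppose each row $x$ has been read at distinct positive times $t_{x,1},\dots,t_{x,i}$. Let $\hat A_i(t)$ be the matrix polynomial of degree at most $i$ whose row $x$ agrees with that of $A$ at $0,t_{x,1},\dots,t_{x,i}$. Let $\Delta_i$ denote multiplication by $\hat A_i(t)-\tilde Q$, so that $\Delta_0=0$. For a vector polynomial $f(t)$, define
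$$\mathcal Gf=\sum_{k\ge0}G^{k+1}f^{(k)},\qquad \mathcal V_if=\mathcal G\sum_{n=0}^{2m}(\Delta_i\mathcal G)^nf .$$
Thus $v=\mathcal Gf$ is the polynomial solution of $\alpha v-v'-\tilde Qv=f$. Our approximation is
$$\hat\kappa=\mu(\mathcal V_mr)(0).$$

It remains to choose the times. If $\tilde Q$ is irreducible, the weight $t\,\tilde w(t,x)$ is positive on $(0,\infty)$. Let $\tau_{x,1},\dots,\tau_{x,m}$ be the zeros of its $m$th orthogonal polynomial, in any order.

**Sequential rule.** In round $i=1,\dots,m$, do the following for every $x\in S$.

1. Find the monic polynomial $p$ of degree $m$ that vanishes at $t_{x,1},\dots,t_{x,i-1}$ and satisfies
$$\mu\big(\mathcal V_{i-1}[t^lp(t)e_x]\big)(0)=0,\qquad 1\le l\le m-i+1 .$$
2. Let $t_{x,i}$ be the zero of $p$ nearest to $\tau_{x,i}$, and read row $x$ at that time.

**Theorem 1.** *Suppose that Assumption 1 holds and $\tilde Q$ is irreducible. There are constants $c,\epsilon_0>0$, independent of $Q\in\mathcal F$ and of $r$, such that for $\epsilon\le\epsilon_0$ the sequential rule is well defined and*
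$$|\kappa-\hat\kappa|\le c\,\|r\|\,\epsilon^{2m+1}.$$

The times do not depend on $r$, so one set of readings serves all rewards. If the matrix products in step 1 are evaluated from the left, all states are handled at once. The number of $d\times d$ linear systems then depends only on $m$, and each has coefficient matrix $\alpha I-\tilde Q$ or its transpose.

For $m=1$, row $x$ is read at time $t_x=2(\mu G^3)(x)/(\mu G^2)(x)$. If $D$ is the matrix whose row $x$ is that of $(A(t_x)-\tilde Q)/t_x$, the theorem says that
$$\kappa=\mu\nu+\mu G^2D\nu+\mu\big(2G^3DG+G^2DG^2\big)D\nu+O(\epsilon^3).$$
No second difference is needed.

The proof rests on two propositions. The first bounds the error for arbitrary reading times. Put $\omega_x(t)=t\prod_{i=1}^m(t-t_{x,i})$.

**Proposition 1.** *Let Assumption 1 hold, and let the reading times lie in $(0,L]$, where $1\le L\le1/\epsilon$.*

*i) If $f$ is a vector polynomial whose coefficients have norm at most 1, then for $0\le i\le m$,*
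$$\Big|\int wf\,dt-\mu(\mathcal V_if)(0)\Big|\le c\,\epsilon^{i+1}L^i .$$

*ii) For $0\le q\le m$,*
$$|\kappa-\hat\kappa|\le c\|r\|\bigg(\sum_{j=0}^{q-1}\epsilon^{m+1+j}\sum_x\Big|\int t^j\omega_x(t)w(t,x)\,dt\Big|+\epsilon^{m+1+q}L^m\bigg).$$

*The constants depend only on $m,K,\alpha$ and, in i), the degree of $f$.*

*Proof of Proposition 1.* The sum defining $v=\mathcal V_if$ telescopes to give $\alpha v-v'-\hat A_iv=f-(\Delta_i\mathcal G)^{2m+1}f$. By (1),
$$\int wf\,dt-\mu(\mathcal V_if)(0)=\int w(A-\hat A_i)\mathcal V_if\,dt+\int w(\Delta_i\mathcal G)^{2m+1}f\,dt. \tag{3}$$

In the variable $\theta=\epsilon t$, the interpolation points lie in $[0,1]$. The Hermite–Genocchi formula bounds the divided differences of $Q$ of orders $1,\dots,2m+1$ by $K$. Newton's interpolation formula now has two consequences. First, $\hat A_i-\tilde Q$ is a polynomial in $\theta$ with bounded coefficients and no constant term. Its coefficients as a polynomial in $t$ are therefore at most $c\epsilon$. Second, row $x$ of $A(t)-\hat A_i(t)$ equals
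$$\epsilon^{i+1}\,t\prod_{k\le i}(t-t_{x,k})\,R_x(\epsilon t), \tag{4}$$
where the divided difference $R_x$ satisfies $\|R_x^{(j)}\|\le K$ for $0\le j\le 2m-i$.

It follows that $\mathcal V_if$ has bounded degree and coefficients, and that the last term of (3) is at most $c\epsilon^{2m+1}$. Since $\|w(t)\|=e^{-\alpha t}$, part i) follows from (4).

For ii), observe that $\mathcal G=\sum_k\epsilon^kG^{k+1}\partial_\theta^k$. Hence $(\mathcal V_mr)(t)=u(\epsilon t)$, where $u$ has degree at most $2m^2$ and coefficients at most $c\|r\|$. With $i=m$ and $f=r$, the first term on the right of (3) is
$$\epsilon^{m+1}\sum_x\int w(t,x)\,\omega_x(t)\,g_x(\epsilon t)\,dt,\qquad g_x=R_xu .$$
We have $|g_x^{(j)}(\theta)|\le c\|r\|(1+\theta)^{2m^2}$ for $j\le m$, and $|\omega_x(t)|\le t(t+L)^m$. Expanding $g_x$ about 0 with a remainder of order $q$ gives ii). ∎

The second proposition shows that the accuracy needed in ii) can be reached even though the early times are chosen with poor information. Let $\tilde F_1,\dots,\tilde F_m$ be linear functionals on the real polynomials of degree at most $m$, with the following property.

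> **(Z)** Every non-zero polynomial annihilated by $\tilde F_1,\dots,\tilde F_m$ has $m$ distinct positive zeros.

A dimension count shows that exactly one monic polynomial $\tilde p$ of degree $m$ is annihilated by all of them.

**Proposition 2.** *Under (Z), the zeros of $\tilde p$ can be numbered $\tau_1,\dots,\tau_m$ so that the following holds. Let $F_l$ and $F_l^{(i)}$, for $1\le l,i\le m$, be functionals depending on $\epsilon$, with*
$$F_l^{(1)}=\tilde F_l,\qquad F_l^{(i)}=F_l+O(\epsilon^i).$$
*For $i=1,\dots,m$, let $p_i$ be the monic polynomial of degree $m$ that vanishes at $t_1,\dots,t_{i-1}$ and is annihilated by $F^{(i)}_1,\dots,F^{(i)}_{m-i+1}$. Let $t_i$ be its zero nearest to $\tau_i$. For small $\epsilon$ these objects are well defined, $t_i=\tau_i+O(\epsilon)$ is real, and $p_m(t)=\prod_i(t-t_i)$ satisfies*
$$F_l(p_m)=O(\epsilon^{m+1-l}),\qquad 1\le l\le m. \tag{5}$$

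*If $\tilde F_l(p)=\int t^{l-1}p\,d\sigma$ for a positive measure $\sigma$ on $(0,\infty)$ with infinite support and finite moments, then (Z) holds and any numbering may be used.*

*Proof of Proposition 2.* Let $\mathcal P$ be the space of polynomials of degree less than $m$. By (Z), the $\tilde F_l$ form a basis of its dual. The evaluations at the zeros of $\tilde p$ form another basis. Remove $\tilde F_m,\tilde F_{m-1},\dots$ in turn, each time restoring a basis by adding one evaluation. This numbers the zeros so that, for each $i$,
$$\text{the evaluations at }\tau_1,\dots,\tau_{i-1},\text{ together with }\tilde F_1,\dots,\tilde F_{m-i+1},\text{ form a basis of }\mathcal P^*. \tag{6}$$

We have $p_1=\tilde p$. Suppose that $p_{i-1}=\tilde p+O(\epsilon)$, and that $t_k=\tau_k+O(\epsilon)$ for $k<i$. The conditions on $p_i$ say that $g=p_i-p_{i-1}\in\mathcal P$ vanishes at $t_1,\dots,t_{i-1}$ and satisfies
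$$F^{(i)}_l(g)=\big(F_l^{(i-1)}-F_l^{(i)}\big)(p_{i-1})=O(\epsilon^{i-1}),\qquad l\le m-i+1 .$$
The matrix of this linear system is within $O(\epsilon)$ of the invertible matrix in (6). Hence $p_i$ exists, is unique, and satisfies $p_i-p_{i-1}=O(\epsilon^{i-1})$. Since the zeros of $\tilde p$ are simple, those of $p_i$ are real and within $O(\epsilon)$ of them. This completes the induction.

Given $l$, take $i=m+1-l$. Then $p_m=p_i+O(\epsilon^i)$, so $F_l(p_m)=F_l^{(i)}(p_i)+O(\epsilon^i)=O(\epsilon^i)$. This is (5).

In the last case, (Z) is the classical theorem on zeros of orthogonal polynomials. To check (6) for any numbering, let $g\in\mathcal P$ be annihilated by the functionals listed there. The $m$-point Gauss rule for $\sigma$ has positive weights $\gamma_k$ and is exact in degree $2m-1$ (Gautschi, 2004). Thus $\sum_{k\ge i}\gamma_k\tau_k^jg(\tau_k)=0$ for $0\le j\le m-i$. This Vandermonde system forces $g$ to vanish at all $m$ zeros, so $g=0$. ∎

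*Proof of Theorem 1.* For each $x$, apply Proposition 2 with
$$F_l(p)=\int t^lp(t)w(t,x)\,dt,\qquad F_l^{(i)}(p)=\mu\big(\mathcal V_{i-1}[t^lp\,e_x]\big)(0).$$
By (1) for the frozen process, $F_l^{(1)}(p)=\int t^lp(t)\tilde w(t,x)\,dt$. So the last case of Proposition 2 applies.

Put $L=1+\max_{x,i}\tau_{x,i}$. If the times of the first $i-1$ rounds lie in $(0,L]$, Proposition 1 i) gives $F_l^{(i)}=F_l+O(\epsilon^i)$. The inductive step of Proposition 2 then places the times of round $i$ in $(0,L]$ as well. All these estimates are uniform over $\mathcal F$. By (5),
$$\int t^j\omega_x(t)w(t,x)\,dt=O(\epsilon^{m-j}),\qquad 0\le j<m .$$
Proposition 1 ii) with $q=m$ completes the proof. ∎

## 3 Limits on the Attainable Accuracy

A *procedure* makes readings, each of which may depend on the earlier answers, and returns a number. It is deterministic, may use $\epsilon,\alpha,K,\mu,r$ and $\tilde Q$, and may perform unlimited computation. Its error is the supremum over $Q\in\mathcal F$ of the distance between its output and $\kappa$. A class of procedures has *optimal order* $\epsilon^k$ if, for small $\epsilon$, the infimum of the errors lies between two positive multiples of $\epsilon^k$.

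**Theorem 2.** *Suppose that $\tilde Q$ is irreducible and $r$ is not constant. Procedures that read each row at most $m$ times have optimal order $\epsilon^{2m+1}$. The same is true of procedures that make fewer than $(m+1)d$ readings in total.*

We next show that both features of the sequential rule are needed. A procedure is *non-adaptive* if it reads each row at $m$ times that do not depend on the answers. It is *simultaneous* if it reads the whole matrix at $m$ times, which may be chosen adaptively.

**Theorem 3.** *Suppose that $\tilde Q$ is irreducible, and that for each $x$ there is a $y$ with $\tilde Q(x,y)>0$ and $\nu(y)\ne\nu(x)$.*

*i) If $\mu,\mu\tilde Q,\dots,\mu\tilde Q^{m+1}$ are linearly independent, non-adaptive procedures have optimal order $\epsilon^{m+2}$.*

*ii) If $\mu,\mu\tilde Q,\dots,\mu\tilde Q^{m}$ are linearly independent, simultaneous procedures have optimal order $\epsilon^{m+1}$.*

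*iii) If $\mu,\mu\tilde Q,\dots,\mu\tilde Q^{d-1}$ are linearly independent and $\tilde Q$ has $d$ distinct real eigenvalues, simultaneous procedures have optimal order $\epsilon^{m+1+\lfloor m/d\rfloor}$.*

The vectors $\mu,\dots,\mu\tilde Q^k$ are independent whenever some state needs at least $k$ jumps to be reached from the support of $\mu$. An irreducible birth-death matrix has distinct real eigenvalues, and $\nu$ is then strictly increasing if $r$ is. For such a model started empty, iii) applies for all $m$, and all three parts apply when $d\ge m+2$. The worst case is taken over all of $\mathcal F$. In particular, the proof of i) uses paths that create new transitions.

The lower bounds use perturbations that vanish at the reading times. Let $\psi=\tanh$. Given $t_1,\dots,t_m\ge0$, put
$$\varphi(\theta)=\prod_{i=1}^m\psi(\theta-\epsilon t_i),\qquad N=\prod_{i=1}^m\psi\big(\epsilon(1+t_i)\big)\ \ge\ \psi(\epsilon)^m .$$
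The function $\varphi$ and each of its derivatives are bounded uniformly in $\epsilon$ and the $t_i$. The next result allows the times to depend on $\epsilon$ in any way.

**Proposition 3.** *We have $|\varphi(\epsilon t)|/N\le(1+t)^m$ for $t\ge0$. Every sequence $\epsilon\downarrow0$ has a subsequence along which $\varphi(\epsilon t)/N$ converges pointwise to a non-zero polynomial $p(t)$ of degree at most $m$.*

*Proof of Proposition 3.* For $u>0$ and $a\ge0$, the ratio $\psi(au)/\psi(u)$ lies between 1 and $a$, because $\psi$ is increasing and concave on $[0,\infty)$. Taking $u=\epsilon(1+t_i)$ and $a=|t-t_i|/(1+t_i)\le1+t$ gives the bound.

Pass to a subsequence along which each $t_i$ has a limit $s_i\in[0,\infty]$. The $i$th factor of $\varphi(\epsilon t)/N$ tends to $(t-s_i)/(1+s_i)$ if $s_i<\infty$, and to $-1$ otherwise. ∎

*Proof of Theorem 2.* The upper bound is Theorem 1. Suppose that errors $o(\epsilon^{2m+1})$ are achieved along a sequence $\epsilon\downarrow0$. On the constant path $Q\equiv\tilde Q$, some row $x$ is read at most $m$ times, and we may take $x$ to be the same along the sequence. Form $\varphi$ from these times, adding arbitrary times if there are fewer than $m$.

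Since $r$ is not constant, neither is $\nu$. Choose $y$ with $\nu(y)\neq\nu(x)$, and let $E=e_x(e_y-e_x)^\top$. For a small fixed $b>0$, the path $\tilde Q+b\psi\varphi^2E$ lies in $\mathcal F$. It produces the same answers as the constant path, so its reward satisfies $\kappa-\mu\nu=o(\epsilon^{2m+1})$.

On the other hand, (1) with $v=\nu$ gives
$$\kappa-\mu\nu=\int w(t)\big(A(t)-\tilde Q\big)\nu\,dt. \tag{7}$$
By (2), Proposition 3 and dominated convergence, along a subsequence,
$$\frac{\kappa-\mu\nu}{\epsilon N^2}\to b\big(\nu(y)-\nu(x)\big)\int t\,p(t)^2\,\tilde w(t,x)\,dt\ne0 .$$
Since $N\ge\psi(\epsilon)^m$, this is a contradiction. ∎

*Proof of Theorem 3.* Let $q=1$, $q=0$ and $q=\lfloor m/d\rfloor$ in the three cases. We must show that the optimal order is $\epsilon^{m+1+q}$.

*A preliminary for iii).* Let $u_1,\dots,u_d$ be a basis of right eigenvectors of $\tilde Q$. The independence assumption gives $\mu u_l\ne0$, so we may take $\mu u_l=1$. Then $\tilde w(t)u_l=e^{-\beta_lt}$, with distinct $\beta_l>0$. Put $f_{jd+l}(t)=t^{j+1}e^{-\beta_lt}$ for $j\ge0$ and $1\le l\le d$.

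By Rolle's theorem, a non-trivial combination of $f_1,\dots,f_{k+1}$ has at most $k$ positive zeros. Given $0<z_1<\dots<z_k$, the determinant of these functions at the points $t,z_1,\dots,z_k$ is therefore a combination that changes sign exactly at the $z_i$. It cannot be orthogonal to a non-zero polynomial with the same sign changes. Hence
$$\text{a non-zero polynomial orthogonal to }f_1,\dots,f_n\text{ changes sign at least }n\text{ times on }(0,\infty). \tag{8}$$

*Upper bounds.* In each case we use Proposition 1 ii). In ii), any fixed distinct times will do. In i), take $t_{x,i}=\tau_{x,i}$. Then $\int\omega_x\tilde w(t,x)\,dt=0$, so $\int\omega_xw(t,x)\,dt=O(\epsilon)$ by (2).

In iii), apply Proposition 2 to the first $m$ of the functionals $F_{jd+l}(p)=\int t^{j+1}p(t)\,w(t)u_l\,dt$. They are estimated by means of $\mathcal V_{i-1}$, as in the proof of Theorem 1, and (Z) follows from (8). Let $\omega(t)=t\prod_i(t-t_i)$ be formed from the resulting common times. For $j<q$,
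$$m+1-(jd+l)\ge(q-j-1)d+1\ge q-j .$$
Thus (5) gives $\int t^j\omega\,w\,dt=O(\epsilon^{q-j})$, as required.

*Lower bounds.* Suppose that errors $o(\epsilon^{m+1+q})$ are achieved along a sequence. Fix $x$, choose $y$ as in the hypothesis, and let $E=e_x(e_y-e_x)^\top$. Form $\varphi$ from the times at which row $x$ is read on the constant path, and pass to a subsequence as in Proposition 3.

Because $\tilde Q(x,y)>0$, there is a fixed $b>0$ such that the paths $\tilde Q+b\psi^{j+1}\varphi E$, $0\le j\le q$, consist of rate matrices and satisfy the derivative bounds with $K/2$ in place of $K$. They produce the same answers as the constant path. Dividing (7) by $\epsilon^{j+1}N$ and passing to the limit gives
$$\int t^{j+1}p(t)\,\tilde w(t,x)\,dt=0,\qquad 0\le j\le q. \tag{9}$$

For a simultaneous procedure, the same $p$ serves for all $x$. In ii), since $\int t^k\tilde w\,dt=k!\,\mu G^{k+1}$, equation (9) is a non-trivial linear relation among $\mu G^2,\dots,\mu G^{m+2}$. Multiplying by $G^{-m-2}$ contradicts the independence assumption. In iii), $p$ is orthogonal to $f_1,\dots,f_{(q+1)d}$. As $(q+1)d>m$, this contradicts (8).

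In i), the times remain the same when we change the base path. Let $H$ be a sufficiently small fixed rate matrix. The paths $Q_H=\tilde Q+\psi H$ and $Q_H+b\psi\varphi E$ both lie in $\mathcal F$ and produce the same answers. Let $v_H(t)$ be the vector of expected discounted rewards from time $t$ onward under the first path, and let $w_H$ be the weight under the second. The function $v_H$ satisfies $\alpha v_H-v_H'-Q_H(\epsilon t)v_H=r$. By (1), the two values of $\kappa$ differ by $bJ_H$, where
$$J_H=\int(\psi\varphi)(\epsilon t)\,w_H(t)Ev_H(t)\,dt .$$
Hence $J_H=o(\epsilon^{m+2})$, and this includes the case $H=0$.

Applying (1) from time $t$ onward to $\nu+\epsilon\,\mathcal G[tH\nu]$ gives
$$v_H(t)=\nu+\epsilon(tG+G^2)H\nu+O\big(\epsilon^2(1+t)^2\big).$$
By (2), $(w_H-w_0)/\epsilon$ is bounded by $ct^2e^{-\alpha t}$ and converges to
$$z_H(t)=e^{-\alpha t}\int_0^ts\,\mu e^{s\tilde Q}He^{(t-s)\tilde Q}\,ds .$$
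Taking the limit of $(J_H-J_0)/(\epsilon^2N)$, we obtain
$$\int t\,p(t)\big[z_H(t)E\nu+\tilde w(t)E(tG+G^2)H\nu\big]dt=0 .$$
The second term integrates to zero by (9). Therefore
$$\int t\,p(t)\,z_H(t,x)\,dt=0. \tag{10}$$
By linearity, (10) holds for every matrix $H$ with $H\mathbf 1=0$.

Write $G_a=(aI-\tilde Q)^{-1}$ and $\Phi(a)=\mu G_a^2HG_ae_x$, so that $\int t^kz_H(t,x)\,dt=(-1)^k\Phi^{(k)}(\alpha)$. Let $n\le m+1$ be the degree of $tp(t)$. The vectors $\mu G^2,\dots,\mu G^{n+2}$ are independent, so some column $u$ is annihilated by all but the last of them. Since $Ge_x$ is not constant, some row $\zeta$ satisfies $\zeta\mathbf 1=0$ and $\zeta Ge_x\ne0$. For $H=u\zeta$, the function $\Phi$ vanishes to order exactly $n$ at $\alpha$. The left side of (10) is then non-zero, which is a contradiction. ∎

## 4 Approximating Uniformly in the Size of the Model

The constant in Theorem 1 depends on $\tilde Q$ and $\mu$ through the linear systems in Proposition 2. These can be nearly singular, for instance when a state is visited at an almost deterministic time. We now give a rule whose error bound is unaffected by this.

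**Assumption 2.** A non-negative matrix $B$ with $\|B\|\le K$ is known, and $|Q^{(k)}(\theta)|\le B$ entrywise for $1\le k\le2m+1$ and $\theta\ge0$.

This holds, for example, if at most $n$ specified entries of each row vary, and their derivatives are bounded by $K/n$.

**Theorem 4.** *There are constants $c,\epsilon_0>0$, depending only on $m,K,\alpha$, with the following property. For every finite $S$, every $\tilde Q,\mu,B$ and every $\epsilon\le\epsilon_0$, there is a sequential choice of $m$ readings per row such that*
$$|\kappa-\hat\kappa|\le c\,\|r\|\,\big(\epsilon\log(1/\epsilon)\big)^{2m+1}$$
*for all $r$ and all paths satisfying Assumptions 1 and 2.*

Here $\tilde Q$ may be reducible and its rates may be arbitrarily large. The theorem concerns the number of readings. Its rule involves a supremum over all paths consistent with the data, and we make no claim about the cost of computing it.

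The rule places the nodes from the right. At each stage it reads just beyond the largest value that the largest remaining Gauss node could have. This keeps the residual quadrature problem positive, and positivity takes the place of the matrix inversions in Proposition 2.

**Proposition 4.** *Let $\mathcal N_1\supset\dots\supset\mathcal N_m$ be non-empty families of finite positive measures on $[0,1]$, each measure having infinite support. Suppose that $\mathcal N_i$ has diameter at most $\delta_i$ in total variation norm, where $\delta_1\ge\dots\ge\delta_m>0$. One can choose distinct points $s_1,\dots,s_m\in(0,2]$, with $s_i$ depending only on $(\mathcal N_k,\delta_k)_{k\le i}$, such that*
$$\Big|\int s^j\prod_{i=1}^m(s-s_i)\,d\sigma(s)\Big|\le c_m\,\delta_{m-j}\qquad(0\le j<m,\ \sigma\in\mathcal N_m).$$
*The constant $c_m$ depends only on $m$.*

*Proof of Proposition 4.* Put $\Lambda_i^\sigma(f)=\int f(s)\prod_{k\le i}(s_k-s)\,d\sigma(s)$. At stage $i$, let $n=m-i+1$. We maintain the following property: for each $\sigma\in\mathcal N_i$, there are weights $\gamma_k>0$ and points $0<\xi_1<\dots<\xi_n<1$ such that
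$$\Lambda^\sigma_{i-1}(f)=\sum_{k=1}^n\gamma_kf(\xi_k)\qquad\text{whenever }\deg f\le2n-1. \tag{11}$$
For $i=1$, this is Gaussian quadrature.

Choose $s_i\le2$ strictly larger than $\sup_{\sigma\in\mathcal N_i}\xi_n$ and different from the earlier points. The weights $\gamma_n$ are bounded over $\mathcal N_i$. By taking $s_i$ close enough to the supremum, we can therefore ensure that some $\sigma^*\in\mathcal N_i$ has $\gamma_n^*(s_i-\xi_n^*)\le\delta_i$.

For $\sigma\in\mathcal N_i$, the functional $\Lambda_i^\sigma$ agrees in degree at most $2n-2$ with the positive measure that puts mass $\gamma_k(s_i-\xi_k)$ at $\xi_k$. When $n>1$, the $(n-1)$-point Gauss rule of this measure gives (11) for the next stage. Let $\rho_i$ be the monic orthogonal polynomial of degree $n-1$ for this measure. Its zeros lie in $(0,1)$, and it minimizes $\Lambda_i^\sigma(\rho^2)$ among monic polynomials $\rho$ of that degree.

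Compare $\rho_i$ with $\rho^*(s)=\prod_{k<n}(s-\xi_k^*)$. Since $|\rho^*|\le1$ on $[0,1]$,
$$0\le\Lambda_i^\sigma(\rho_i^2)\le\Lambda_i^\sigma(\rho^{*2})\le\Lambda_i^{\sigma^*}(\rho^{*2})+2^i\delta_i\le(1+2^i)\delta_i .$$
Whatever the later points are, $\prod_{k>i}(s-s_k)$ is monic of degree $n-1$. By orthogonality,
$$\Big|\int\rho_i(s)\prod_{k=1}^m(s-s_k)\,d\sigma\Big|=\Lambda_i^\sigma(\rho_i^2)\le(1+2^i)\delta_i .$$
Finally, $\rho_m,\dots,\rho_{m-j}$ are monic of degrees $0,\dots,j$ and have their zeros in $(0,1)$. Thus $s^j$ is a combination of them with coefficients bounded in terms of $m$, and the result follows. ∎

*Proof of Theorem 4.* Let $L=(m/\alpha)\log(1/\epsilon)$. Take $\epsilon_0$ so small that $L\ge1$, $2\epsilon L\le1$ and $\epsilon LK\le\alpha/2$. All reading times will lie in $(0,2L]$.

For a path $Q$ and a state $x$, take the image of the measure $(t/L)w(t,x)\,dt$ on $[0,L]$ under $t\mapsto t/L$. Add $\epsilon^m/d$ times Lebesgue measure on $[0,1]$, so that the support is infinite. Let $\mathcal N_i(x)$ be the family of these measures as $Q$ ranges over the admissible paths consistent with the first $i-1$ rounds.

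To bound its diameter, take two such paths. Each entry of $A-A^\circ$ has $i$ distinct zeros in $[0,2L]$, so $|A-A^\circ|\le2(2\epsilon L)^iB$ entrywise on $[0,L]$. On this interval, both $A$ and $A^\circ$ are entrywise at most $\bar Q=\tilde Q+\epsilon LB$. Off-diagonal entries are non-negative, so the transition matrices over $[s,t]\subset[0,L]$ are entrywise at most $e^{(t-s)\bar Q}$. The non-negative matrix $\bar G=\int e^{-\alpha t}e^{t\bar Q}dt$ has norm at most $2/\alpha$, and (2) gives
$$\int_0^L|w(t,x)-w^\circ(t,x)|\,dt\le2(2\epsilon L)^i(\mu\bar GB\bar G)(x).$$
We may therefore take
$$\delta_i(x)=2(2\epsilon L)^i(\mu\bar GB\bar G)(x)+\epsilon^m/d,\qquad\text{so that}\qquad\sum_x\delta_i(x)\le c(\epsilon L)^i .$$

In round $i$, read row $x$ at time $Ls_i$, where $s_i$ is supplied by Proposition 4 for that row. After rescaling and removing the added Lebesgue measure, we get
$$\sum_x\Big|\int_0^Lt^j\omega_x(t)w(t,x)\,dt\Big|\le cL^{m+1+j}(\epsilon L)^{m-j},\qquad 0\le j<m .$$
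For $t\ge L$ we have $|\omega_x(t)|\le t^{m+1}$. The integrals over $[L,\infty)$ therefore contribute at most $\int_L^\infty t^{2m}e^{-\alpha t}dt\le cL^{2m}\epsilon^m$ in total. Proposition 1 ii), with $q=m$ and $2L$ in place of $L$, now gives $|\kappa-\hat\kappa|\le c\|r\|(\epsilon L)^{2m+1}$. ∎

## 5 Approximating Performance Measures in One-Parameter Models

Often the time dependence enters through a single function, such as an arrival rate. Fix a known non-zero rate matrix $E$, and let $\mathcal F_E$ consist of the paths in $\mathcal F$ of the form
$$Q(\theta)=\tilde Q+\lambda(\theta)E .$$
A reading is now one value of $\lambda$, and errors are worst-case over $\mathcal F_E$. Every reading reveals the whole matrix. However, the direction of change is known, so there is only one weight to consider and the barrier in Theorem 3 ii) does not apply. In this section the times depend on $r$.

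**Theorem 5.** *Suppose that $W(t)=\tilde w(t)E\nu$ has no zero in $(0,\infty)$. Then procedures that approximate $\kappa$ from $m$ values of $\lambda$ have optimal order $\epsilon^{2m+1}$.*

*Proof of Theorem 5.* Changing the sign of $r$ if necessary, assume that $W>0$. Define $v^*$ in the same way as $\mathcal V_mr$, but with the Taylor polynomial of $A$ of degree $m$ in place of $\hat A_m$. For bounded reading times, (4) shows that the coefficients of $\hat A_i$ differ from those of this Taylor polynomial by $O(\epsilon^{i+1})$. Hence the coefficients of $\mathcal V_ir-v^*$ are $O(\epsilon^{i+1})$.

Put
$$F_l(p)=\int t^lp\,wEv^*\,dt,\qquad F_l^{(i)}(p)=\mu\big(\mathcal V_{i-1}[t^lp\,E\,\mathcal V_{i-1}r]\big)(0).$$
Then $F_l^{(1)}(p)=\int t^lpW\,dt$, and Proposition 1 i) gives $F_l^{(i)}=F_l+O(\epsilon^i)$. Choose the times by Proposition 2, and let $\omega(t)=t\prod_i(t-t_i)$. By (3) and (4),
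$$\kappa-\hat\kappa=\epsilon^{m+1}\int\omega(t)R(\epsilon t)\,wEv^*\,dt+O(\epsilon^{2m+1}), \tag{12}$$
where the scalar function $R$ and its first $m$ derivatives are bounded. Expand $R$ with a remainder of order $m$. By (5), every term is $O(\epsilon^{2m+1})$.

For the lower bound, use the path $\tilde Q+b\psi\varphi^2E$, as in the proof of Theorem 2. The normalized limit of (7) is $b\int tp^2W\,dt\ne0$. ∎

We turn to $\chi=\mathbb E\,r(X(T))$, the subject of the uniform acceleration expansion. Time is now measured backwards from $T$. The rate matrix at time $T-t$ is $A(t)=Q(\epsilon t)$, with $Q\in\mathcal F_E$. Thus the current rates are known, and a reading gives the parameter at a chosen lag.

**Theorem 6.** *Suppose that $\tilde Q$ is irreducible with stationary distribution $\tilde\pi$, and that $T/\log(1/\epsilon)\to\infty$ as $\epsilon\downarrow0$. If $W(t)=\tilde\pi Ee^{t\tilde Q}r$ has no zero in $(0,\infty)$, then procedures that approximate $\chi$ from $m$ values of $\lambda$ have optimal order $\epsilon^{2m+1}$.*

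The sign conditions of Theorems 5 and 6 hold for an irreducible finite birth-death queue, if $E$ generates arrivals at unit rate and $r$ is non-decreasing and not constant. Indeed, $e^{t\tilde Q}r$ is then strictly increasing in the state for $t>0$. This covers the mean queue length and the delay and blocking probabilities. For $m=1$, the proof selects the lag
$$\frac{2\,\tilde\pi EZ^3r}{\tilde\pi EZ^2r},\qquad Z=(\mathbf 1\tilde\pi-\tilde Q)^{-1}.$$

*Proof of Theorem 6.* Again assume that $W>0$. Let $h(t,x)=\mathbb E[r(X(T))\mid X(T-t)=x]$, so that $h'=Ah$ and $h(0)=r$.

Let $L=a\log(1/\epsilon)$. On $[0,L]$ we have $A=\tilde Q+o(1)$. The transition matrices over unit intervals in this range therefore have all entries bounded away from zero. Hence the oscillation of $h(t)$ over $S$ is at most $ce^{-\gamma t}$ for $t\le L$, where $\gamma>0$ does not depend on $a$. Take $a=(2m+2)/\gamma$.

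The number $\chi$ lies between the extreme entries of $h(L)$. If $y(t)$ is a row polynomial with bounded degree and coefficients, and $y(t)\mathbf 1$ equals a constant $\eta$, it follows that
$$\eta\chi=y(0)r+\int_0^L(y'+yA)h\,dt+O(\epsilon^{2m+1}). \tag{13}$$

For row polynomials with $f\mathbf 1=0$, redefine $\mathcal Gf=\sum_kf^{(k)}Z^{k+1}$. This polynomial also has sum zero, and it solves $-y'-y\tilde Q=f$. Define $\mathcal V_i$ as before, with $\Delta_i$ acting from the right. Then $y=\mathcal V_if$ solves $-y'-y\hat A_i=f$, up to a zero-sum polynomial with coefficients $O(\epsilon^{2m+1})$. A zero-sum row applied to $h(t)$ is controlled by the oscillation of $h(t)$. For bounded lags, (4) and (13) therefore give
$$\int_0^Lfh\,dt=(\mathcal V_if)(0)\,r+O(\epsilon^{i+1}). \tag{14}$$

Put $y_i=\tilde\pi+\mathcal V_i[\tilde\pi(\hat A_i-\tilde Q)]$. Then $y_i'+y_i\hat A_i$ is a zero-sum polynomial with coefficients $O(\epsilon^{2m+1})$. By (13), the approximation $\hat\chi=y_m(0)r$ satisfies
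$$\chi-\hat\chi=\int_0^Ly_m(A-\hat A_m)h\,dt+O(\epsilon^{2m+1}). \tag{15}$$

Let $y^*$ be the version of $y_m$ built from the Taylor polynomial. As before, $y_i-y^*$ has coefficients $O(\epsilon^{i+1})$. Put
$$F_l(p)=\int_0^Lt^lp\,y^*Eh\,dt,\qquad F_l^{(i)}(p)=\big(\mathcal V_{i-1}[t^lp\,y_{i-1}E]\big)(0)\,r .$$
By (14), $F_l^{(i)}=F_l+O(\epsilon^i)$. Also $F_l^{(1)}(p)=\int t^lpW\,dt$, because $\int t^kW\,dt=k!\,\tilde\pi EZ^{k+1}r$. Choose the lags by Proposition 2. Then (15) takes the form (12), with weight $y^*Eh$ on $[0,L]$, and (5) gives $\chi-\hat\chi=O(\epsilon^{2m+1})$.

For the lower bound, the path $\tilde Q+b\psi\varphi^2E$ produces the same answers as the constant path. It changes $\chi$ by
$$b\int_0^T(\psi\varphi^2)(\epsilon t)\,\pi_{T-t}\,Ee^{t\tilde Q}r\,dt,$$
where $\pi_s$ is the law of $X(s)$ under the perturbed path. For each fixed $t$ we have $\pi_{T-t}\to\tilde\pi$, and $Ee^{t\tilde Q}r$ decays exponentially. After division by $\epsilon N^2$, the change converges along a subsequence to $b\int tp^2W\,dt\ne0$. This rules out errors $o(\epsilon^{2m+1})$ along any sequence. ∎

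## 6 Extension to Discrete Time Markov Chains

Let $P(\cdot)$ be a $C^{2m+1}$ family of stochastic matrices whose derivatives of orders $1,\dots,2m+1$ are bounded by $K$, and let $P(0)=\tilde P$ be known. The transition from time $n$ to time $n+1$ uses $A(n)=P(\epsilon n)$. Put $\beta=e^{-\alpha}$ and $\kappa=\mathbb E\sum_{n\ge0}\beta^nr(X_n)$.

A reading reveals a row of $P(\epsilon t)$ at a real time $t\ge0$. Non-integer times are available, for example, when the matrices are computed from a smoothly varying mean demand.

**Theorem 7.** *If $\tilde P$ is irreducible and $r$ is not constant, then procedures that read each row at most $m$ times have optimal order $\epsilon^{2m+1}$.*

*Proof of Theorem 7.* Put $w(n,x)=\beta^n\mathbb P(X_n=x)$ and $\tilde w(n)=\beta^n\mu\tilde P^n$. Identity (1) becomes
$$\mu v(0)=\sum_{n\ge0}w(n)\big(v(n)-\beta A(n)v(n+1)\big).$$
Define
$$(\mathcal Gf)(t)=\sum_{k\ge0}\beta^k\tilde P^kf(t+k),\qquad(\Delta_iv)(t)=\beta\big(\hat A_i(t)-\tilde P\big)v(t+1).$$
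On polynomials of bounded degree, both operators preserve boundedness of the coefficients, whether in $t$ or in $\epsilon t$. In the variable $t$, the operator $\Delta_i$ gains a factor $\epsilon$. The proof of Proposition 1 therefore applies with sums in place of integrals, and with $g_x(\theta)=\beta R_x(\theta)u(\theta+\epsilon)$. By irreducibility, the measure with mass $n\tilde w(n,x)$ at $n\ge1$ has infinite support. So the last case of Proposition 2 applies, and the upper bound follows as in Theorem 1.

For the lower bound, let $\nu=(I-\beta\tilde P)^{-1}r$ and choose $y$ with $\nu(y)\ne(\tilde P\nu)(x)$. Use the path $\tilde P+b\psi\varphi^2E$, where $E=e_x(e_y^\top-e_x^\top\tilde P)$. These matrices are stochastic for $0<b\le1$. The limit in the proof of Theorem 2 becomes a non-zero multiple of $\sum_nn\,p(n)^2\tilde w(n,x)$, which is positive. ∎

For $m=1$, row $x$ is read at time $\sum_nn^2\tilde w(n,x)\big/\sum_nn\tilde w(n,x)$. If $\mu$ is stationary for $\tilde P$, this equals $(1+\beta)/(1-\beta)$ for every $x$. In the indexing $P_j=P((j-1)\epsilon)$ of Zheng et al., it corresponds to
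$$j=\frac{2}{1-e^{-\alpha}} .$$
In this case their heuristic has the correct scale, and the constant 2 yields one further order of accuracy in $\hat\kappa$.

## 7 An Example

Consider a single server with no waiting room and service rate $1/2$. The arrival rate at time $T-t$ is $1/2+\lambda(\epsilon t)$, where $\lambda(\theta)=\lambda_1\theta+\lambda_2\theta^2+\lambda_3\theta^3+\cdots$. Let $\chi$ be twice the probability that the server is idle at time $T$. In the regime of Theorem 6, up to an error smaller than every power of $\epsilon$,
$$\chi=\int\exp\Big(-t-\int_0^t\lambda(\epsilon s)\,ds\Big)dt=1-\lambda_1\epsilon+(3\lambda_1^2-2\lambda_2)\epsilon^2+O(\epsilon^3).$$

With one reading at a fixed lag $t_1$, put $D=\lambda(\epsilon t_1)/t_1$. Then $\hat\chi=1-D+3D^2+O(D^3)$, and
$$\chi-\hat\chi=\lambda_2(t_1-2)\,\epsilon^2+O(\epsilon^3).$$
The best lag is 2, which is twice the relaxation time of the frozen queue.

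With two readings, the Gauss nodes of the frozen model are $3\pm\sqrt3$, and $\omega(t)=t(t^2-6t+6)$. To first order in $\epsilon$, the weight $y^*Eh$ is
$$-e^{-t}\Big(1-\tfrac12\epsilon\lambda_1(t^2+2t+2)\Big).$$
The integral $\int t^j\omega(t)e^{-t}dt$ equals $0$, $0$ and $12$ for $j=0,1,2$. Reading at these two fixed lags therefore leaves the error
$$\chi-\hat\chi=6\lambda_1\lambda_3\,\epsilon^4+O(\epsilon^5).$$

Now read first at $t_1=3+\sqrt3$ and compute $D=\lambda_1\epsilon+O(\epsilon^2)$. Moving the second lag by $\delta$ changes $\int\omega(t)e^{-t}dt$ by $(1+\sqrt3)\delta$. Hence the choice
$$t_2=3-\sqrt3+3(\sqrt3-1)D$$
cancels the term in $\epsilon^4$, whatever the value of $\lambda_3$. The current arrival rate and two past values then determine $\chi$ to within $O(\epsilon^5)$. The uniform acceleration expansion uses four derivatives of the arrival rate to reach this accuracy.
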